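# Simplicity Bias and Sharp Feature Recovery in Arbitrary Networks, and the Specialization Cascade of Attention Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Replica calculations in a solvable attention model predict that minimizers of the empirical risk acquire latent features through phase transitions, the strongest feature first. We prove that this is a general property of empirical risk minimization on spiked data with Gaussian noise. Our results cover any network that reads its input through a linear layer with weight decay. Depth, width and loss are arbitrary up to a Lipschitz-type condition, and replica symmetry is not assumed. For isotropic latent weights, a minimizer that uses $r$ feature directions uses exactly the $r$ strongest. For any latent distribution, each feature has a single critical strength separating zero from positive overlap, along every sequence of dimensions on which the optimal risk converges. Both facts follow from one inequality, obtained by planting an undetectable spike in the noise. For multi-head attention, we prove a phase transition in sample complexity at every regularization and solve the weak-signal regime. There, $H$ heads on $L\ge4$ tokens recover $H-1$ features one after another, a feature of strength $\nu$ appearing at sample complexity $L^2/((L-1)(L-2)\nu^2)$.

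## 1 Introduction

Trained transformers divide their work among attention heads, and heads with identifiable functions tend to appear abruptly and in a reproducible order (Olsson et al., 2022; Chen et al., 2024). Catteau, Duranthon and Zdeborová (2026) proposed a statistical explanation. They studied empirical risk minimization (ERM) for multi-head attention with $N=\alpha D$ sequences in dimension $D\to\infty$. In their analysis the overlap with a latent feature is exactly zero up to a critical $\alpha$, and features are recovered in order of decreasing strength. They call this ordering a statistical simplicity bias, because it belongs to the minimizers and involves no training algorithm.

Two questions remain. The first is whether the picture is correct: it rests on a replica-symmetric ansatz for a non-convex problem, which its authors single out as uncertain at low regularization. The second is whether it extends beyond one solvable layer, as it must if it is to explain anything about deep models. The usual route to such questions is to compute the minimum of the risk, which is out of reach for a general network.

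We answer both questions by comparing minima without computing them. A weak feature has the law of a strong feature plus independent noise. A network using the weak feature can therefore be imitated by one using the strong feature and a noise coordinate. For the population risk, the two networks tie. On a finite dataset the imitation is strictly better: some noise directions have atypically large empirical variance, and they supply the required noise with smaller weights. The freedom to overfit thus forces the minimizer onto the strongest features.

**Main Contributions**

- We prove that ERM pays a definite price for using a representation that is a noisy copy of another available one (Theorem 1). The price is independent of the architecture and the loss.
- We deduce a simplicity bias of Eckart–Young type (Theorem 2) and a sharp recovery threshold in signal strength (Theorem 3), at every sample complexity and every positive regularization.
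- For multi-head attention we prove a transition in sample complexity (Theorem 4). For weak signals we determine the cascade of thresholds, the overlaps and the test error, and establish a phase in which heads differ without learning any feature (Theorem 5).

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, $s_j(m)$ is the $j$-th largest singular value, and $\hat{\mathbb E}$ is the average over the training set. The terms $o_P(1)$ and "with high probability" (w.h.p.) refer to $D\to\infty$. Constants $c,C>0$ do not depend on $D$.

### Related works

**Ordered feature learning.** Linear networks select leading principal components (Eckart and Young, 1936; Baldi and Hornik, 1989). They do so in order, both along training (Saxe et al., 2014) and as regularization decreases (Ladewig et al., 2026). These results use the algebra of linear models. Sagitova et al. (2026) study the sequential specialization of attention heads under online learning, and Montanari and Wang (2026) study feature-learning thresholds for gradient descent.

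**Non-convex ERM in high dimension.** Vilucchio et al. (2025) prove the replica formula for single-index models under a stability condition. Montanari and Saeed (2026) characterize minimizers at sample sizes large enough for the landscape to trivialize. Bosch (2026) proves a one-sided Gordon inequality for matrix variables. Beyond replica symmetry, OpenAI (2026) determines the free energy of the spherical perceptron. Montanari and Zhou (2026) conjecture a Parisi formula for multi-index models and analyze algorithms, including in a weak-signal limit similar to ours. These works concern a fixed number of weight vectors. We know of no earlier ordering or threshold theorem for general networks.

**Planting.** Our notion of a noisy copy is a Gaussian version of the garbling of Blackwell (1953). Undetectable planted structure has been used to study solution spaces (Achlioptas and Coja-Oghlan, 2008; Krzakala and Zdeborová, 2009) and the hardness of certification (Bandeira et al., 2020). The second-moment computations that we need are standard for spiked models (Banks et al., 2018; Perry et al., 2018). What is new is their use to decide which features a minimizer contains.

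## 2 Networks on spiked data

**Data model.** Let $K\in\mathbb R^{F\times D}$ have orthonormal rows $k_1,\dots,k_F$, with strengths $\nu_f\ge0$. A sample is a label $y$ and a sequence of $L$ tokens
$$X=\sum_{f=1}^F\sqrt{\nu_f}\,u_fk_f^\top+G\in\mathbb R^{L\times D}.\tag{1}$$
The matrix $G$ is standard Gaussian and independent of $(y,u)$, where $u=(u_1,\dots,u_F)\in\mathbb R^{L\times F}$. The law of $(y,u)$ is arbitrary, with $\mathbb E\|u\|^4<\infty$. Ordinary vector inputs correspond to $L=1$.

**Networks.** The first layer computes $Z=XW^\top$ with $W\in\mathbb R^{H\times D}$. All other parameters are collected in $\psi$, which ranges over a compact set. The loss $\ell(y,Z;\psi)\ge0$ is continuous in $(Z,\psi)$, includes any penalty on $\psi$, and satisfies
$$\ell(y,0;\psi)\le C_0,\qquad |\ell(y,Z;\psi)-\ell(y,Z';\psi)|\le C_0(1+\|Z\|+\|Z'\|)\|Z-Z'\|.\tag{2}$$
The width $H$, the set of $\psi$ and the loss may depend on $D$, provided $C_0$ does not. For example, (2) covers deep ReLU networks whose later layers have bounded norms, with cross-entropy or with square loss and bounded labels. We set $p=2$ if $\nabla_Z\ell$ is $C_0$-Lipschitz, and $p=1$ otherwise.

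**Empirical risk minimization.** Given $N$ independent samples, let
$$R(W,\psi)=\hat{\mathbb E}\,\ell(y,XW^\top;\psi)+\frac\kappa2\|W\|^2,\qquad V=\min_{W,\psi}R,\qquad \kappa=\frac\lambda\alpha>0.$$
We let $N/D\to\alpha\in(0,\infty)$ with $L,F,\nu,\lambda$ and the law of $(y,u)$ fixed. A *near-minimizer* is any data-dependent $(W,\psi)$ with $R(W,\psi)\le V+o_P(1)$. Its norm $\|W\|$ is bounded w.h.p. Its overlap matrix is $m=WK^\top$, with columns $m_f\in\mathbb R^H$. All our results hold for every near-minimizer.

**Multi-head attention.** In single-location regression (Marion et al., 2025; Sagitova et al., 2026), $y$ is a uniform position in $\{1,\dots,L\}$ and $u_f=\theta_fe_y$ with $\theta$ independent of $y$. Writing $\sigma$ for the softmax,
$$\ell(y,Z)=\tfrac12\|e_y-\bar\sigma\|^2,\qquad\bar\sigma=\frac1H\sum_{h=1}^H\sigma(Z_{:h}).\tag{3}$$
The *Gaussian model* has $\theta\sim\mathcal N(0,I_F)$. The *flipping model* has $F=2$, $\theta_1=1$ and $\theta_2$ uniform on $\{\pm1\}$.

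Catteau et al. use weights $\sqrt D\,W$, independent Gaussian feature directions, and the loss $\|X^\top(e_y-\bar\sigma)\|^2/2D$. Their normalized directions are within $o_P(1)$ of an orthonormal family, and $\hat{\mathbb E}\|XX^\top/D-I_L\|=o_P(1)$. Their objective divided by $N$ therefore equals $R+o_P(1)$ uniformly on bounded sets of $W$, with the same $\lambda$. Their minimizers are near-minimizers in our sense.

## 3 Structure of the empirical risk minimizers

In a basis that starts with $k_1,\dots,k_F$, we have $X=[S,G_\perp]$ and $W=[m,W_\perp]$. Here $S=XK^\top$, and $G_\perp$ consists of $d=D-F$ independent standard Gaussian columns. More generally, any law $\mathcal P$ of $(y,S)$ with $\mathbb E\|S\|^4<\infty$ and any $d$ with $N/d\to\alpha$ define an objective $R_{\mathcal P}$ with minimum $V(\mathcal P,d)$.

Let $\mathcal P$ and $\mathcal P'$ be the laws of $(y,S)$ and $(y',S')$, with $F$ and $F'$ feature columns. We call $\mathcal P$ a *noisy copy of $\mathcal P'$ with noise matrix* $\Omega\succeq0$ if, for some $A\in\mathbb R^{F'\times F}$,
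$$(y,S)\overset{\rm law}=(y',\,S'A+\xi\,\Omega^{1/2}),\qquad A^\top A+\Omega\preceq I_F,$$
where $\xi\in\mathbb R^{L\times F}$ is standard Gaussian and independent of $(y',S')$.

**Theorem 1 (the price of a noisy copy).** *If $\mathcal P$ is a noisy copy of $\mathcal P'$ with noise matrix $\Omega$, then under any coupling of the two datasets,*
$$V(\mathcal P',d)\le\min_{W,\psi}\Big\{R_{\mathcal P}(W,\psi)-c_*\operatorname{tr}(m\Omega m^\top)\Big\}+o_P(1),\qquad c_*=\frac\kappa6\min\Big\{1,\frac1{\sqrt{\alpha L}}\Big\}.$$

The inequality with $c_*=0$ says only that cleaner features do no harm. The strict gain $c_*>0$ is what constrains the minimizers. The proof is in App. A, and the next two theorems are derived from it in App. B.

**Theorem 2 (simplicity bias).** *Let $\nu_1\ge\dots\ge\nu_F>0$.*

*(a) If $\nu_f>\nu_g$ and the law of $(y,u)$ is unchanged by exchanging $u_f$ and $u_g$, then*
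$$\|m_g\|^2\le C\|m_f\|^p+o_P(1).$$

*(b) Suppose $(y,uO)$ has the law of $(y,u)$ for every orthogonal $O$. For every $r$ with $\nu_r>\nu_{r+1}$,*
$$\sum_{f>r}\|m_f\|^2\le C\Big(\sum_{j>r}s_j(m)^2\Big)^{p/2}+o_P(1).$$

By (a), a weaker feature is never learned without a stronger one of the same type. Part (b) also excludes mixtures. If the strengths are distinct and a limit point of $m^\top m$ has rank $r$, then its range is exactly the span of the $r$ strongest features. In particular, features beyond the $H$-th are never learned. This is the ordered structure that Catteau et al. predict for their Gaussian model, and it holds for every network.

The ordering is not forced by information, since the second sample eigenvector can recover $k_2$ alone. It also fails for the population risk. Take $H=1$, $L=F=2$ and Gaussian $u_f=\theta_fe_1$, with the loss $\sum_l(\cos\sqrt2z_l-2x_l\cos z_l)$ plus a constant. Up to a constant, its expectation is $\sum_l(e^{-\operatorname{Var}(z_l)/2}-x_l)^2$. For suitable $x_l$ and small $\kappa$, the optimum only prescribes $\|W\|$ and a small positive value of $\nu_1m_1^2+\nu_2m_2^2$. Some population minimizers then use $k_2$ alone. Theorem 2 shows that they disappear at every finite $\alpha$.

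**Theorem 3 (sharp recovery threshold).** *Fix $f$ and all parameters except $\nu=\nu_f$. Let $m_f(\nu)$ be the overlap of any near-minimizer at strength $\nu$.*

*(a) For $0\le\nu<\nu'$, we have $(1-\nu/\nu')\|m_f(\nu)\|^2\le C\|m_f(\nu')\|^p+o_P(1)$.*

*(b) Every sequence of dimensions has a subsequence along which $V$ converges in probability, for all $\nu$, to a continuous function $v(\nu)$. Along any such subsequence there is $\nu_c\in[0,\infty]$ such that:*

- *on $[0,\nu_c)$, the function $v$ is constant and $\|m_f(\nu)\|=o_P(1)$;*
- *on $(\nu_c,\infty)$, the function $v$ is strictly decreasing and $\|m_f(\nu)\|$ is bounded away from zero w.h.p.*

*(c) Suppose $\mathbb E[e^{\langle x,u_f\rangle}\mid y,(u_g)_{g\ne f}]\le e^{x^\top\Sigma(y)x/2}$ for all $x\in\mathbb R^L$, with $\gamma=\mathbb E\,u_f^\top\Sigma(y)u_f<\infty$. Then $\|m_f(\nu)\|=o_P(1)$ whenever $\alpha\gamma\nu^2<1$.*

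Thus a feature as in (c) that is learned at some strength emerges at a unique positive $\nu_c$. The limiting training objective is non-analytic there, whether or not the landscape is glassy.

## 4 Head-specialization phase transitions

We now take the loss (3), with $H\ge2$ fixed, and use $\alpha$ as the control parameter. Proofs are in App. C.

**A transition at every regularization.** For the flipping model we need the condition
$$\mathbb E\big[\pi_1(1-2\pi_1)\|e_1-\pi\|^2\big]>0,\qquad\pi=\sigma(\sqrt{\nu_1}\,\xi+\nu_1e_1),\quad\xi\sim\mathcal N(0,I_L).\tag{4}$$
At $\nu_1=0$ the expectation is $(L-1)(L-2)/L^3$, so (4) holds for $L\ge3$ and small $\nu_1$.

**Theorem 4.** *Let $L\ge3$, $\lambda>0$, and let all strengths be positive. Take either the Gaussian model with $f=1$ the strictly strongest feature, or the flipping model with $f=2$ under (4). Then $\|m_f\|=o_P(1)$ for*
$$\alpha<\frac{L^2}{(L-1)^2\nu_f^2},$$
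*whereas for every sufficiently large $\alpha$, $\|m_f\|$ is bounded away from zero w.h.p.*

No limit of the order parameter can therefore be analytic in $\alpha$. The lower bound is strictly above the Bayes-optimal threshold $1/\nu_f^2$ that Catteau et al. compute for the Gaussian model.

**The cascade for weak signals.** Let $c_L=\sqrt{(L-1)(L-2)}$ and
$$\alpha_f=\frac{L^2}{(L-1)(L-2)\,\nu_f^2}.$$
In the Gaussian model, let the parameters depend on $\alpha$, with $\lambda$ bounded away from zero. Assume that as $\alpha\to\infty$,
$$\sqrt{\alpha/\alpha_f}\to\beta_f,\qquad\frac{\lambda HL^2}{c_L\sqrt\alpha}\to\tau\in[0,\infty),\qquad\beta_1>\dots>\beta_F>0.$$
Any fixed $\lambda$ gives $\tau=0$. Put $\beta_j=0$ for $j>F$, and define
$$\zeta(\beta)=\begin{cases}2,&\beta\le1,\\ \beta+1/\beta,&\beta>1,\end{cases}\qquad a_j=(\zeta(\beta_j)-\tau)_+.$$
Let $w_h$ be the rows of $W$, $\bar w$ their mean, and $\mathcal E(W)=\mathbb E\,\ell$ the test error. The limit $D\to\infty$ is always taken first, and $o_\alpha(1)$ denotes a deterministic error bound that vanishes as $\alpha\to\infty$.

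**Theorem 5 (specialization cascade).** *Let $L\ge4$. For all sufficiently large $\alpha$:*

*(a) If $\beta_f<1$ or $f>H$, then $\|m_f\|=o_P(1)$.*

*(b) W.h.p., for every $f$,*
$$\frac{c_L\sqrt\alpha}{LH}\sum_h\langle w_h-\bar w,k_f\rangle^2=\mathbf 1_{f<H}\,a_f\,\zeta'(\beta_f)+o_\alpha(1),$$
*and*
$$\frac{c_L\sqrt\alpha}{LH}\sum_h\|w_h-\bar w\|^2=\sum_{j<H}a_j+o_\alpha(1),$$
$$\alpha\Big(\mathcal E(W)-\frac{L-1}{2L}\Big)=\frac1{2L}+\frac1{4L}\sum_{j<H}a_j\big(a_j-2\beta_j\zeta'(\beta_j)\big)+o_\alpha(1).$$

Here $\zeta'(\beta)=1-\beta^{-2}$ for $\beta>1$ and vanishes otherwise. For $\tau<2$, and so for every fixed $\lambda$, the theorem has three consequences.

- **Sharp thresholds.** Each feature $f\le H-1$ has exactly zero limiting overlap below $(1-o(1))\alpha_f$. Above $(1+o(1))\alpha_f$, its overlaps are nonzero and differ between heads. The limiting test error has a kink at each threshold.
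- **Differentiation without specialization.** When $\beta_1<1$, the heads are at a positive distance from each other although all feature overlaps vanish. This establishes the permutation-symmetry-broken phase. To leading order it meets the symmetric and specialized phases at $(\beta_1,\tau)=(1,2)$.
- **Capacity.** The $H$ heads recover up to $H-1$ features. The solutions studied by Catteau et al. recover at most $\lfloor H/2\rfloor$, so their list of phases is incomplete for $H\ge3$.

## 5 Discussion and conclusion

Ordered and abrupt feature recovery requires neither attention nor replica symmetry. It follows from weight decay and the presence of many Gaussian noise directions. The architecture determines where the thresholds lie and how many features can be held, as Theorem 5 illustrates.

The results have limits. They concern global near-minimizers, finitely many features and isotropic Gaussian noise. For a general network we prove uniqueness of the threshold in signal strength, along subsequences, and make no claim of monotonicity in $\alpha$. For attention, the threshold in $\alpha$ is located sharply only for weak signals, and for $\tau>2$ only to leading order in the overlap. We do not prove the replica formula at general parameters. Whether gradient descent inherits the same ordering is a natural next question.

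## Appendix A. Proof of the comparison inequality

### A.1 Stability of the minimum

Stack all tokens into a matrix with $NL$ rows, and let $\varsigma\sqrt N$ be its operator norm. The Gaussian norm bound and the law of large numbers give $\mathbb E\varsigma^2\le C$, and $\varsigma\le C$ w.h.p.

Since $\hat{\mathbb E}\|XW^\top\|^2\le\varsigma^2\|W\|^2$, condition (2) makes $R$ Lipschitz in $W$ on bounded sets, with constant $C(1+\varsigma^2)$. If $p=2$, the gradient $\nabla_WR$ has a Lipschitz constant of the same form, so $\|\nabla_WR\|^2\le C(R-V)$ w.h.p. In either case, a near-minimizer satisfies
$$R(W',\psi)\le V+C\|W'-W\|^p+o_P(1)\quad\text{uniformly over bounded }W'.\tag{5}$$

**Lemma A.1.** *Let $0\preceq\Gamma\preceq(\kappa/4)I$ and $V_\Gamma=\min\{R_{\mathcal P}-\operatorname{tr}(m\Gamma m^\top)\}$. Then $0\le V_\Gamma\le C_0$ and $\operatorname{Var}V_\Gamma\le C/N$.*

*Proof.* The total penalty is at least $\kappa\|W\|^2/4$, and $W=0$ gives a value at most $C_0$. This proves the first claim and shows that a minimizer has $\|W\|^2\le4C_0/\kappa$.

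Replace one sample by an independent copy $(y',X')$ and keep the old minimizer. Since $\ell\ge0$, the minimum increases by at most
$$\ell(y',X'W^\top;\psi)/N\le C(1+\|X'W^\top\|^2)/N.$$
For fixed $W$, we have $\mathbb E\|X'W^\top\|^4\le C\|W\|^4$, with $C$ independent of $H$. The Efron–Stein inequality, in its form with positive parts, gives the variance bound. ∎

**Lemma A.2.** $\mathbb EV(\mathcal P,d+1)\le\mathbb EV(\mathcal P,d)\le\mathbb EV(\mathcal P,d+1)+C/\sqrt d$.

*Proof.* The first inequality holds because a column can be ignored. For the second, let $W$ be optimal with $d+1$ noise columns. Deleting noise column $j$ increases the minimum by at most $C(1+\varsigma^2)\|W_{:j}\|$. The average of $\|W_{:j}\|$ over $j$ is at most $C/\sqrt d$, and each deleted problem has the law of $V(\mathcal P,d)$. Average over $j$ and take expectations. ∎

### A.2 Undetectable features

**Lemma A.3.** *Let $\mathcal P^+$ be the law of $(y,[S,t])$, where $(y,S)\sim\mathcal P$ and the extra column $t\in\mathbb R^L$ is of one of two types.*

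*(i) $t\sim\mathcal N(0,I+\Delta)$ is independent of $(y,S)$, with $\|\Delta\|_{\rm op}<1$ and $\alpha\|\Delta\|^2<1$.*

*(ii) $t=\sqrt\nu\,u+\xi$, with $\xi$ independent standard Gaussian, $\mathbb E[e^{\langle x,u\rangle}\mid y,S]\le e^{x^\top\Sigma(y)x/2}$ for all $x$, and $\alpha\nu^2\,\mathbb E\,u^\top\Sigma(y)u<1$.*

*Then $\mathbb EV(\mathcal P^+,d)=\mathbb EV(\mathcal P,d)+o(1)$.*

*Proof.* Let $\mathbb Q$ be the law of the dataset for $(\mathcal P,d+1)$. Define $\mathbb P$ by drawing one uniform unit vector $b\in\mathbb R^{d+1}$ and replacing the noise $G_\mu$ of each sample by $G_\mu(I-bb^\top)+t_\mu b^\top$. The minimum $V$ is invariant under rotations of the noise coordinates. Under $\mathbb P$ it therefore has the law of $V(\mathcal P^+,d)$.

For an event $E$ concerning the planted variables, let $\mathcal L_E$ be the density of $\mathbb P(\,\cdot\cap E)$ with respect to $\mathbb Q$. Lemma A.1 and Cauchy–Schwarz give
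$$|\mathbb E_{\mathbb P}V-\mathbb E_{\mathbb Q}V|\le C_0\,\mathbb P(E^c)+\big(C\,\mathbb E_{\mathbb Q}\mathcal L_E^2/N\big)^{1/2}.$$
By Lemma A.2, it suffices to find $E$ with $\mathbb P(E)\to1$ and $\mathbb E_{\mathbb Q}\mathcal L_E^2$ bounded. Let $\omega=\langle b,b'\rangle$, where $b'$ is an independent copy of $b$.

In case (i), take $E$ to be the whole space, and let $\delta_l$ be the eigenvalues of $\Delta$. A Gaussian integral and the inequality $1-\delta^2\omega^2\ge(1-\omega^2)^{\delta^2}$ give
$$\mathbb E_{\mathbb Q}\mathcal L_E^2=\mathbb E\prod_l(1-\delta_l^2\omega^2)^{-N/2}\le\mathbb E(1-\omega^2)^{-N\|\Delta\|^2/2}.$$
The density of $\omega$ is proportional to $(1-\omega^2)^{(d-2)/2}$. The right side is thus a ratio of Beta integrals, and tends to $(1-\alpha\|\Delta\|^2)^{-1/2}$.

In case (ii), choose $\gamma'>\mathbb E\,u^\top\Sigma u$ with $\alpha\nu^2\gamma'<1$. Let $E=\{\sum_\mu u_\mu^\top\Sigma(y_\mu)u_\mu\le\gamma'N\}$, whose probability tends to one. With $u'$ a conditionally independent copy of $u$ given $(y,S)$,
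$$\mathbb E_{\mathbb Q}\mathcal L_E^2\le\mathbb E\Big[\mathbf 1_E(u)\,e^{\nu\omega\sum_\mu\langle u_\mu,u'_\mu\rangle}\Big]\le\mathbb E\,e^{\nu^2\gamma'N\omega^2/2}\le\Big(1-\frac{\nu^2\gamma'N}{d+1}\Big)^{-1/2}.$$
The last step holds because the even moments of $\omega$ are at most those of $\mathcal N(0,1/(d+1))$. ∎

### A.3 Proof of Theorem 1

Let $\eta=\frac12\min\{1,(\alpha L)^{-1/2}\}$. Let $\mathcal P''$ be the law of $(y',[S',\sqrt{1+\eta}\,\xi])$, where $\xi$ has $F$ columns. Applying Lemma A.3(i) $F$ times with $\Delta=\eta I_L$ gives
$$\mathbb EV(\mathcal P'',d)=\mathbb EV(\mathcal P',d)+o(1).$$

Realize a dataset from $\mathcal P$ by $y=y'$ and $S=S'A+\xi\Omega^{1/2}$, with the same noise columns. To $W=[m,W_\perp]$ associate
$$W''=\big[\,mA^\top,\ (1+\eta)^{-1/2}m\Omega^{1/2},\ W_\perp\big].$$
The two networks have the same $Z$ on every sample, and
$$\|W''\|^2\le\|W\|^2-\frac\eta{1+\eta}\operatorname{tr}(m\Omega m^\top).$$
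Since $\kappa\eta/(2(1+\eta))\ge c_*$, we obtain
$$V(\mathcal P'',d)\le\min\{R_{\mathcal P}-c_*\operatorname{tr}(m\Omega m^\top)\}.$$
Take expectations. Both minima in the theorem concentrate around their means by Lemma A.1, so the inequality holds under any coupling. ∎

## Appendix B. Ordering and thresholds

Throughout, $S=u\Lambda^{1/2}+\xi_0$, where $\Lambda=\operatorname{diag}(\nu_f)$ and $\xi_0$ is standard Gaussian.

### B.1 Proof of Theorem 2

**(a)** Let $\mathcal P$ be the data law with column $f$ deleted. Jointly with $y$ and the other remaining columns, exchangeability gives
$$S_g\overset{\rm law}=\sqrt{\nu_g/\nu_f}\,S_f+\sqrt{1-\nu_g/\nu_f}\,\xi.$$
So $\mathcal P$ is a noisy copy of the full law, with $\Omega=(1-\nu_g/\nu_f)e_ge_g^\top$. Evaluate Theorem 1 at the near-minimizer with $m_f$ deleted, and use (5):
$$V\le V+C\|m_f\|^p-c_*(1-\nu_g/\nu_f)\|m_g\|^2+o_P(1).$$

**(b)** Let $P$ be the projector onto the coordinates $f>r$, and put $\rho=1-\nu_{r+1}/\nu_r>0$. Fix $Q\in\mathbb R^{F\times r}$ with orthonormal columns. We first construct $A\in\mathbb R^{F\times r}$ such that
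$$A^\top\Lambda A=Q^\top\Lambda Q,\qquad\Omega:=I_r-A^\top A\succeq\rho\,Q^\top PQ.\tag{6}$$

Put $T=Q^\top\Lambda Q$ and $Q_0=\Lambda^{1/2}QT^{-1/2}$, so that $Q_0$ has orthonormal columns. Let $\Lambda_r=\operatorname{diag}(\nu_1,\dots,\nu_r)$. By the choice of $\rho$, the $r$ smallest eigenvalues of the diagonal matrix $\Lambda^{-1}(I-\rho P)$ are those of $\Lambda_r^{-1}$. Cauchy interlacing then provides an orthogonal $r\times r$ matrix $O$ with
$$O^\top\Lambda_r^{-1}O\preceq Q_0^\top\Lambda^{-1}(I-\rho P)Q_0=T^{-1/2}(I_r-\rho\,Q^\top PQ)T^{-1/2}.$$
The matrix $A$ with top block $\Lambda_r^{-1/2}OT^{1/2}$ and zero remaining rows satisfies (6).

By (6), $\Lambda^{1/2}A$ and $\Lambda^{1/2}Q$ have the same Gram matrix, so they differ by an orthogonal factor on the left. Rotation invariance of $u$ gives
$$(y,SQ)\overset{\rm law}=(y,\,SA+\xi\Omega^{1/2}).$$
Apply Theorem 1 to the law of $(y,SQ)$, at the weights $[mQ,W_\perp]$. Their objective is $R([mQQ^\top,W_\perp],\psi)$, so (5) yields
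$$c_*\rho\,\|mQQ^\top P\|^2\le C\|m(I-QQ^\top)\|^p+o_P(1).$$
Since $\|m\|$ is bounded, the triangle inequality gives
$$\|mP\|^2\le C\|m(I-QQ^\top)\|^p+o_P(1),$$
with $C$ independent of $Q$.

This holds simultaneously for any fixed finite set of matrices $Q$. Choose such a set for which the projectors $QQ^\top$ form a $\delta$-net of all rank-$r$ projectors. One of them satisfies
$$\|m(I-QQ^\top)\|\le\Big(\sum_{j>r}s_j(m)^2\Big)^{1/2}+\delta\|m\|.$$
As $\delta>0$ is arbitrary, (b) follows. ∎

### B.2 Proof of Theorem 3

Let $v_D(\nu)=\mathbb EV$. For $\nu<\nu'$, the law at $\nu$ is a noisy copy of the law at $\nu'$, with $\Omega=(1-\nu/\nu')e_fe_f^\top$. Theorem 1 and Lemma A.1 give
$$c_*(1-\nu/\nu')\|m_f(\nu)\|^2\le v_D(\nu)-v_D(\nu')+o_P(1).\tag{7}$$
At $\nu=0$, column $f$ is a noise column. By Lemma A.2, $v_D(0)$ is within $o(1)$ of the mean minimum with that column deleted. Hence $v_D(\nu)\le v_D(0)+o(1)$, and by (5),
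$$v_D(0)-v_D(\nu)\le C\|m_f(\nu)\|^p+o_P(1).\tag{8}$$

**(a)** Bound the right side of (7) by $v_D(0)-v_D(\nu')+o_P(1)$, and apply (8) at $\nu'$.

**(b)** By (2), the functions $v_D$ are uniformly bounded and locally Lipschitz in $\sqrt\nu$, uniformly in $D$. The Arzelà–Ascoli theorem and Lemma A.1 provide the subsequence. The limit $v$ is nonincreasing by (7). Set $\nu_c=\sup\{\nu:v(\nu)=v(0)\}$.

If $\nu<\nu_c$, apply (7) with $\nu'\in(\nu,\nu_c)$ to obtain $\|m_f(\nu)\|=o_P(1)$. If $\nu>\nu_c$, then (8) bounds $\|m_f(\nu)\|$ from below, and (7) gives $v(\nu')<v(\nu)$ for every $\nu'>\nu$.

**(c)** Choose $\nu'>\nu$ with $\alpha\gamma\nu'^2<1$. Lemma A.3(ii) shows that both $v_D(\nu)$ and $v_D(\nu')$ equal $v_D(0)+o(1)$. Conclude by (7). ∎

## Appendix C. Multi-head attention

Put $\varepsilon=\alpha^{-1/2}$, $\Pi=I_L-\mathbf 1\mathbf 1^\top/L$ and $\mathcal E_0=(L-1)/2L$. Unless stated otherwise, constants are now also independent of large $\alpha$.

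The loss (3) takes values in $[0,1]$ and has bounded derivatives of all orders. It depends on $Z$ only through $\Pi Z$. For large $\alpha$, near-minimizers lie w.h.p. in the ball $\|W\|\le\varepsilon^{-2}$. This ball has an $\varepsilon$-net of log-cardinality at most $CD\log(1/\varepsilon)$. Hoeffding's inequality on the net and Lipschitz continuity give, w.h.p.,
$$\sup_{\|W\|\le\varepsilon^{-2}}|\hat{\mathbb E}\ell-\mathcal E(W)|\le C\varepsilon\sqrt{\log(1/\varepsilon)}.\tag{9}$$

### C.1 Proof of Theorem 4

Replacing $u_f$ by $\Pi u_f$ leaves $R$ unchanged. Theorem 3(c) then applies with $\Sigma(y)=\Pi e_ye_y^\top\Pi$ and $\gamma=(L-1)^2/L^2$. This proves the first claim.

For the second, consider the flipping model, and let $w_0=\sqrt{\nu_1}k_1$. The vector $\pi=\sigma(Xw_0)$ is the posterior law of $y$ given $Xk_1$. Its risk $\mathcal E_*$ is therefore a lower bound on $\mathcal E(W)$ whenever $m_f=0$.

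Place two heads at $w_0\pm xk_f$ and the others at $w_0$. The risk becomes
$$\mathcal E_*-\frac{x^2}H\,\mathbb E\big\langle e_y-\pi,\nabla^2\sigma(Xw_0)[S_f,S_f]\big\rangle+O(x^4).$$
Given $y$ and $Xw_0$, the second moment of $S_f$ is $I+\nu_fe_ye_y^\top$. The identity contributes nothing, because $\mathbb E[e_y-\pi\mid Xw_0]=0$. Since $\partial_y^2\sigma=\sigma_y(1-2\sigma_y)(e_y-\sigma)$, the expectation is $\nu_f$ times the quantity in (4).

Some weights of fixed norm thus have risk $\mathcal E_*-2\delta$, with $\delta>0$. By (9), and since $\kappa\to0$, near-minimizers have risk at most $\mathcal E_*-\delta$ w.h.p. for large $\alpha$. Deleting $m_f$ changes the risk by at most $C\|m_f\|$, so $\|m_f\|\ge\delta/C$.

In the Gaussian model, use the same argument with $w_0=0$, deleting all of $m$. It gives $\|m\|\ge\delta/C$. Theorem 2(a) then bounds $\|m_1\|$ from below, by a constant that may depend on $\alpha$. ∎

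### C.2 Proof of Theorem 5

By permutation equivariance, we may place the relevant token first. Then
$$\ell=\mathcal E_0-(\bar\sigma_1-1/L)+\tfrac12\|\bar\sigma-\mathbf 1/L\|^2.\tag{10}$$
Write $\mathbb E_0$ for the expectation without spikes, under which $\mathbb E_0\bar\sigma_1=1/L$.

**Step 1: near-minimizers are small.** For $\xi\sim\mathcal N(0,I_L)$ and $r>0$, symmetry gives
$$\mathbb E\,\partial_1^2\sigma_1(r\xi)=\frac1L\,\mathbb E\Big[1-3\sum_l\sigma_l^2+2\sum_l\sigma_l^3\Big].$$
The bracket is the probability that three independent draws from $\sigma(r\xi)$ are distinct. It is bounded below when the three largest entries of $\xi$ lie within $1/r$ of each other, an event of probability at least $c\min(1,r^{-2})$. Hence $r^2\,\mathbb E\,\partial_1^2\sigma_1(r\xi)\ge c\min(1,r^2)$.

Let $b$ be the unit direction of the longest head. Gaussian integration by parts gives
$$\mathbb E_0\big[(\bar\sigma_1-1/L)(\langle X_1,b\rangle^2-1)\big]=\frac1H\sum_h\langle w_h,b\rangle^2\,\mathbb E_0\,\partial_1^2\sigma_1(Xw_h)\ge c\min(1,\|W\|^2).$$
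By Cauchy–Schwarz and (10), $\mathbb E_0\ell\ge\mathcal E_0+c\min(1,\|W\|^4)$. The spikes change the law of one sample by $O(\varepsilon)$ in total variation. Comparing with $W=0$ and using (9), near-minimizers satisfy $\|W\|\le\varepsilon^{1/5}$ w.h.p.

**Step 2: uniform expansion.** Let $e=\Pi e_1/\|\Pi e_1\|$ and $U=X^\top e$. Complete $e$ to an orthonormal basis of $\mathbf 1^\perp$, and let $Y_1,\dots,Y_{L-2}$ be the images of the other basis vectors under $X^\top$. These vectors and $U$ are independent. The $Y_j$ are standard Gaussian, and $U$ is centered Gaussian with covariance $I+\frac{L-1}L\sum_f\nu_fk_fk_f^\top$. Define
$$\bar x=\hat{\mathbb E}X^\top\Pi e_1,\qquad B=\frac1{\varepsilon c_L}\hat{\mathbb E}\Big[(L-2)UU^\top-\sum_jY_jY_j^\top\Big],\qquad M=\frac1H\sum_hw_hw_h^\top.$$
W.h.p., $\|\bar x\|^2=\frac{L-1}L\varepsilon^2(1+o_\alpha(1))$ and $\|B\|_{\rm op}\le C$.

With $\tilde z=\Pi z$ and squares taken entrywise,
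$$\sigma(z)=\frac{\mathbf 1}L+\frac{\tilde z}L+\frac{\Pi\tilde z^2}{2L}+O(\|z\|^3).$$
By (10), the empirical mean of the second-order Taylor polynomial of $\ell$ is
$$\mathcal E_0-\frac{\langle\bar x,\bar w\rangle}L-\frac{\varepsilon c_L}{2L^2}\operatorname{tr}(BM)+\frac{L-1}{2L^2}\|\bar w\|^2(1+O(\varepsilon)).$$

Let $\varphi$ be the Taylor remainder, so that $|\varphi|\le C\min(\|Z\|^3,\|Z\|^2)$ and $\|\nabla\varphi\|\le C\|Z\|$. For $k\ge2$,
$$\mathbb E|\varphi|^k\le k!\,C^k\|W\|^6\|W\|^{2(k-2)}.$$
Apply Bernstein's inequality on an $\varepsilon^3$-net of the unit ball, and extend by Lipschitz continuity. W.h.p., uniformly on that ball,
$$|\hat{\mathbb E}\varphi-\mathbb E\varphi|\le C\big(\|W\|^3\varepsilon\sqrt{\log(1/\varepsilon)}+\|W\|^2\varepsilon^2\log(1/\varepsilon)+\varepsilon^3\big).$$
For $\|W\|\le\varepsilon^{1/5}$ this is $o_\alpha(1)(\varepsilon^2+\|W\|^4)$.

It remains to compute $\mathbb E\varphi$. The cubic term has mean zero, and the spikes change the mean of the quartic term by $O(\varepsilon\|W\|^4)$. Without spikes, the second term of (10) has mean zero at every order.

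In the third term of (10), the product of the linear and cubic parts of $\bar\sigma$ contributes $O(\|\bar w\|\|W\|^3)$. The quadratic part of $\bar\sigma$ is $\Pi q/2L$, where $q_l=(\Pi X)_l^\top M(\Pi X)_l$. The $q_l$ have equal means and covariances $2\Pi_{ll'}^2\|M\|^2$. Therefore
$$\mathbb E_0\|\Pi q\|^2=2\|M\|^2\sum_{l,l'}\Pi_{ll'}^3=\frac{2c_L^2}L\|M\|^2,$$
and this part contributes $c_L^2\|M\|^2/4L^3$.

Add the ridge term $\kappa H\operatorname{tr}(M)/2$, and put $\hat M=c_LM/(L\varepsilon)$. Uniformly over $\|W\|\le\varepsilon^{1/5}$, w.h.p.,
$$R(W)-\mathcal E_0=J_1(\bar w)+\frac{\varepsilon^2}{4L}J_2(\hat M)+o_\alpha(1)\big(\varepsilon^2+\|\bar w\|^2+\|W\|^4\big),\tag{11}$$
where
$$J_1(\bar w)=\frac{L-1}{2L^2}\|\bar w\|^2-\frac{\langle\bar x,\bar w\rangle}L,\qquad J_2(\hat M)=\|\hat M\|^2-2\operatorname{tr}\big((B-\tau I)\hat M\big).$$
The same expansion holds for $\mathcal E(W)$, with $\bar x=0$, $\tau=0$, and $B$ replaced by $B_*=\sum_f\beta_fk_fk_f^\top$.

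**Step 3: the spectrum of $B$.** Let $\Xi$ be the sample covariance of $N$ standard Gaussian vectors. Both $(\Xi-I)/\varepsilon$ and a GOE matrix with limiting spectrum $[-2,2]$ are orthogonally invariant. They can thus be coupled to have the same eigenvectors, with eigenvalues in the same order.

Their spectral distributions converge to the rescaled Marchenko–Pastur law and to the semicircle law, and their extreme eigenvalues converge to the corresponding edges (Bai and Silverstein, 2010). The former law has support $[-2+\varepsilon,2+\varepsilon]$ and tends to the latter as $\varepsilon\to0$. The coupled matrices therefore differ by $o_\alpha(1)$ in operator norm, w.h.p.

Apply this independently to the $Y_j$ and to the whitened $U$. Since $(L-2)^2+(L-2)=c_L^2$, we obtain a GOE matrix $G_0$ such that, w.h.p.,
$$\|B-G_0-B_*\|_{\rm op}=o_\alpha(1).$$
For each fixed $j$, the $j$-th largest eigenvalue of $G_0+B_*$ converges in probability to $\zeta(\beta_j)$ (Benaych-Georges and Nadakuditi, 2011). This holds for any fixed ordered nonnegative spikes.

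**Step 4: proof of (b).** We have $\|M\|^2\ge\|W\|^4/H^3$. Comparing with $W=0$ in (11) therefore gives $\|\bar w\|=O(\varepsilon)$ and $\|W\|^2=O(\varepsilon)$. We may then replace $M$ by $M-\bar w\bar w^\top$, at a cost $O(\varepsilon^3)$. From now on, $\hat M$ denotes this centered matrix with the same rescaling.

As $W$ varies, $\bar w$ and $\hat M$ range independently over $\mathbb R^D$ and the positive semidefinite matrices of rank at most $H-1$. The minimizers of $J_1$ and $J_2$ on these sets also obey the two bounds above. A near-minimizer of $R$ must therefore minimize $J_1$ up to $o_\alpha(1)\varepsilon^2$ and $J_2$ up to $o_\alpha(1)$. The first fact gives
$$\bar w=\frac L{L-1}\bar x+o_\alpha(1)\varepsilon,\qquad\frac{L-1}{2L^2}\|\bar w\|^2=\frac{\varepsilon^2}{2L}(1+o_\alpha(1)).$$

The minimum of $J_2$ is minus the sum of the squared positive parts of the top $H-1$ eigenvalues of $B-\tau I$. By Step 3, it equals $-\sum_{j<H}a_j^2+o_\alpha(1)$.

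Now replace $B$ by $B+xE$, where $x$ is a small fixed real number and $E$ is $k_fk_f^\top$ or $I$. By Step 3 again, the new minimum is $-g(x)+o_\alpha(1)$. Here $g(x)$ is $\sum_{j<H}a_j^2$ with $\beta_f$ replaced by $\beta_f+x$, or with $\tau$ replaced by $\tau-x$, respectively. Evaluating the new problem at $\hat M$ gives
$$2x\operatorname{tr}(E\hat M)\le g(x)-g(0)+o_\alpha(1).$$
The function $g$ is differentiable at zero. Letting $x\to0$ from both sides, after $\alpha\to\infty$, yields
$$k_f^\top\hat Mk_f=\mathbf 1_{f<H}\,a_f\zeta'(\beta_f)+o_\alpha(1),\qquad\operatorname{tr}\hat M=\sum_{j<H}a_j+o_\alpha(1).$$
These are the first two formulas.

Positive multiples of $\hat M$ are also admissible, so near-optimality gives $\|\hat M\|^2=-J_2(\hat M)+o_\alpha(1)=\sum_{j<H}a_j^2+o_\alpha(1)$. Substituting into the expansion of $\mathcal E(W)$ proves the third formula.

**Step 5: proof of (a).** For $f>H$, apply Theorem 2(b) with $r=H$. Suppose now that $\beta_f<1$. We show that a slightly stronger feature can be imitated by an undetectable one, and that the extra strength would strictly help any network with $m_f\neq0$.

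Define $\nu'$ by $\sqrt\alpha\,\nu'c_L/L=(1+\beta_f)/2$, so that $\nu'-\nu_f\ge c\varepsilon$. For each sample set
$$S_f'=S_f+\sqrt{\nu'-\nu_f}\,\theta'e_1,$$
with a fresh standard Gaussian $\theta'$. This column has the law of feature $f$ at strength $\nu'$.

For $n\in\mathbb R^H$ with mean entry $\bar n$, (10) shows that the second derivative of $\ell$ at $Z=0$ in the direction $e_1n^\top$ is
$$\frac{L-1}{L^3}\Big(\bar n^2-\frac{L-2}H\|n\|^2\Big)\le-\frac{(L-1)(L-3)}{HL^3}\|n\|^2.$$
The coefficient is negative because $L\ge4$. For a near-minimizer, Step 1 gives $\hat{\mathbb E}\|Z\|\le C\varepsilon^{1/5}$. The training average of this second derivative is therefore at most $-c\|n\|^2$.

Let $R'$ be the objective with $S_f$ replaced by $S_f'$. Expand to fourth order and average over the fresh variables, which removes the odd terms. W.h.p.,
$$\mathbb E_{\theta'}R'(W)\le R(W)-c\varepsilon\|m_f\|^2.\tag{12}$$

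Put $\delta=\nu'/L$ and $t=\sqrt{1-\delta}\,\Pi S_f'+\xi\mathbf 1/\sqrt L$, with a fresh scalar $\xi\sim\mathcal N(0,1)$. Then $t\sim\mathcal N(0,I+\Delta)$ is independent of the other features. The eigenvalues of $\Delta$ are $0$, then $-\delta$ with multiplicity $L-2$, and finally $(L-2)\delta-(L-1)\delta^2$. For large $\alpha$,
$$\alpha\|\Delta\|^2\le\alpha c_L^2\delta^2=\Big(\frac{1+\beta_f}2\Big)^2<1.$$

Let $V''$ be the minimum with column $f$ replaced by $t$. By Lemmas A.1 and A.3(i), $V''$ is within $o_P(1)$ of the minimum with column $f$ deleted, which is at least $V$. Since $V''$ is bounded, its expectation $\mathbb E'V''$ over the fresh variables is also at least $V-o_P(1)$.

On the other hand, the weight $m_f/\sqrt{1-\delta}$ on $t$ reproduces the loss of $W$ on the data with column $S_f'$. The additional penalty is at most $\kappa\delta\|m_f\|^2$. By (12),
$$V-o_P(1)\le\mathbb E'V''\le V-(c\varepsilon-\kappa\delta)\|m_f\|^2+o_P(1).$$
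Finally, $\kappa\delta=O(\varepsilon^2)$. For every sufficiently large fixed $\alpha$ the coefficient $c\varepsilon-\kappa\delta$ is positive, and hence $\|m_f\|=o_P(1)$. ∎
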